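\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Graph-Free Identification of Causal Effects and Regression Bias in Linear Structural Equation Models with Non-Gaussian Noise and Generic Sub-Gaussian Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical criteria say when a partial regression coefficient is a causal effect, but they presuppose the graph. This paper asks what the data alone can say. We study acyclic linear structural equation models in which each error is the sum of a private non-Gaussian noise and a confounding term. All variables are sub-Gaussian, and the joint law of the confounding terms is otherwise arbitrary. The graph and the causal order are unknown, and faithfulness is not assumed. First, all path coefficients, and hence the bias of every regression, are identified up to countably many possibilities. They are identified uniquely under a generic condition on the confounding, even if every pair of variables is confounded. Second, we give an independence condition on the variables of a single regression that always implies that its coefficient is causal, and that is also necessary for almost all parameters of any diagram. Third, given bounds on the tails and on the non-Gaussianity, there are uniformly valid confidence sets that consist of boundedly many intervals of polynomially small length. For a total effect, we determine the best exponent up to a constant factor. Identification can fail completely if the private noise is Gaussian or the confounding has exponential tails.
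\end{abstract}

\section{Introduction}\label{sec:intro}

A researcher who reports a partial regression coefficient usually hopes that it measures the effect of one variable with the other regressors held fixed. For linear structural equation models (SEMs), \citet{Shimokawa2025} characterized when this is so. His selective-door criterion unifies the d-separation, single-door, and back-door criteria \citep{Pearl2009}. It allows post-treatment controls and arbitrary dependence among the errors, and he shows that it is generically necessary as well as sufficient.

To apply the criterion, one must know the graph, including which errors are correlated. This is rarely the case, and when the criterion fails the size of the bias remains unknown. Our objective is to learn from the observed distribution whether a coefficient is causal and, if it is not, by how much it is biased.

\begin{figure}[t]
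\centering
\begin{tikzpicture}[>=stealth,thick]
\node (x) at (0,0) {$X$};
\node (y) at (3,0) {$Y$};
\draw[->] (x) -- node[below] {$a$} (y);
\draw[<->,dashed] (x) to[bend left=45] (y);
\end{tikzpicture}
\caption{A confounded effect with no instrument and no adjustment set}
\label{fig:bow}
\end{figure}

Figure~\ref{fig:bow} shows the simplest diagram in which no graphical method identifies the effect. Suppose that the data are generated by
\[
X=H+\xi_1,\qquad Y=aX+H^2+\xi_2,
\]
where $H$ is hidden and uniform on $[0,1]$, the noises $\xi_1,\xi_2$ are uniform on $[-1,1]$, and the three are independent. The regression coefficient of $Y$ on $X$ is $a+1/5$. However, $\E[e^{\mi\pi\xi_1}]=0$, so $e^{\mi\pi X}$ is orthogonal to every function of $(H,\xi_2)$. It follows that
\[
a=\frac{\E[Ye^{\mi\pi X}]}{\E[Xe^{\mi\pi X}]}.
\]
A function of the treatment itself thus serves as an instrument, and the way in which $H$ enters the equation for $Y$ plays no role.

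This is not a peculiarity of uniform noise. The moment generating function of every sub-Gaussian, non-Gaussian variable has a complex zero. In a linear SEM, such a zero makes the joint moment generating function vanish on a whole hyperplane, whose normal is the vector of total effects of the corresponding variable. Independent confounding multiplies that function by another entire function. It therefore cannot remove the hyperplane, and generic confounding adds no new one.

We develop this observation into three results. All of them assume an acyclic linear model, sub-Gaussian variables, and an additive private non-Gaussian noise in each equation.

First, the path coefficients are always identified up to a countable set. They are identified uniquely if the confounding is \emph{source-free}, a generic property defined in Section~\ref{sec:sources} (Theorem~\ref{thm:id}). No restriction is placed on the graph.

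Second, we introduce the \emph{splitting criterion}, a property of the joint distribution of the outcome and the regressors. It implies that the coefficient is causal, whether or not the confounding is source-free. For almost all parameters of any diagram, it holds exactly when the coefficient is causal (Theorem~\ref{thm:split}). It is thus an observable counterpart of the selective-door criterion.

Third, given a tail bound and a margin of non-Gaussianity, we construct confidence sets that are valid uniformly over all graphs and all confounding. Their expected length decreases polynomially in the sample size (Theorem~\ref{thm:ci}). For a total effect, the exponent is optimal up to a constant factor (Theorem~\ref{thm:lower}).

The use of non-Gaussianity to identify linear relations goes back at least to \citet{Reiersol1950}, and \citet{Shimizu2006} used it to recover unconfounded acyclic models. The closest work with hidden variables follows two lines. In the first, the confounders are finitely many independent variables that act linearly \citep{Hoyer2008,Salehkaleybar2020,Tramontano2024a}. In the second, the confounding may be nonlinear, but the graph is known \citep{Tramontano2024b} or is assumed not to contain Figure~\ref{fig:bow} \citep{Wang2023}. Tests of the causal interpretation of a regression were proposed by \citet{Entner2012} and \citet{Schultheiss2024}. To our knowledge, no earlier result identifies a fully confounded model with an unknown graph and nonparametric confounding.

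Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the results and shows what happens when the assumptions are dropped. Section~\ref{sec:disc} compares them with earlier work, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model Setup}
Let $\bm X=(X_1,\dots,X_N)^\top$, $N\ge2$, satisfy
\begin{equation}\label{eq:sem}
\bm X=\bm A\bm X+\bm u,\qquad \bm u=\bm\xi+\bm U .
\end{equation}
The entry $a_{ij}$ of $\bm A$ is the path coefficient from $X_j$ to $X_i$. We call $\xi_k$ the \emph{private noise} of $X_k$ and $\bm U$ the \emph{confounding}. For instance, $U_k=g_k(\bm H)$ for arbitrary functions $g_k$ of hidden variables $\bm H$ of any dimension. As usual, interventions on $\bm X$ are taken not to affect $\bm u$.

A random vector $\bm W$ is \emph{sub-Gaussian} if $\E\exp(\delta|\bm W|^2)<\infty$ for some $\delta>0$, where $|\cdot|$ is the Euclidean norm. Bounded vectors are sub-Gaussian. Constants count as Gaussian.

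\begin{assumption}\label{ass}
\quad
\begin{itemize}
\item[(i)] $\bm A$ is acyclic, that is, strictly lower triangular in some ordering of the variables.
\item[(ii)] $\xi_1,\dots,\xi_N$ and the vector $\bm U$ are mutually independent.
\item[(iii)] No $\xi_k$ is Gaussian.
\item[(iv)] $\bm\xi$ and $\bm U$ are sub-Gaussian.
\end{itemize}
\end{assumption}

Given (i) and (ii), condition (iv) is equivalent to the sub-Gaussianity of $\bm X$, so it concerns only the observed distribution. A matrix $\bm A'$ is \emph{compatible} with $\bm X$ if some model $(\bm A',\bm\xi',\bm U')$ satisfying Assumption~\ref{ass} generates the distribution of $\bm X$.

\subsection{Graph Terminology and Notation}
Let $G$ be an acyclic directed mixed graph on $\{1,\dots,N\}$. The model \emph{has diagram} $G$ if two conditions hold. First, $a_{ij}=0$ unless $j\to i$ is an edge. Second, $\bm u_I$ and $\bm u_J$ are independent whenever $I$ and $J$ are disjoint and no bidirected edge joins them.

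We write $\Theta_G$ for the set of pairs $(\bm A,\bm\Omega)$ in which $\bm A$ is supported on the directed edges and $\bm\Omega$ is positive definite with off-diagonal support on the bidirected edges. The parameter of the model is $(\bm A,\Var(\bm u))\in\Theta_G$. Diagrams are used only in the necessity part of Theorem~\ref{thm:split}.

\subsection{Controlled Total Effect}
Put $\bm T=(\bm I-\bm A)^{-1}$. Its $k$th column $\bm t_k$ lists the total effects of $X_k$, and $T_{kk}=1$. Model~\eqref{eq:sem} is equivalent to
\begin{equation}\label{eq:reduced}
\bm X=\sum_{k=1}^N\bm t_k\xi_k+\bm T\bm U .
\end{equation}
Fix distinct indices $i,j$ and a set $Z$ containing neither. Put $S=Z\cup\{j\}$ and $O=S\cup\{i\}$. Following \citet{Shimokawa2025}, the \emph{controlled total effect} $\tau_{ij\mid do(Z)}$ is the sum of the products of path coefficients over the directed paths from $j$ to $i$ that avoid $Z$. Splitting each path from $S$ to $i$ at its last vertex in $S$ gives
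\begin{equation}\label{eq:tau}
\tau_{ij\mid do(Z)}=\bm T_{iS}\,\bm T_{SS}^{-1}\bm e_j ,
\end{equation}
where $\bm e_j$ is a coordinate vector. Since $\det\bm T_{SS}=1$, this is a polynomial in the entries of $\bm T$.

\begin{rem}\label{rem:marg}
The subvector $\bm X_O$ again satisfies Assumption~\ref{ass}, with $\bm T_{OO}$ in place of $\bm T$ and with the same private noises. The remaining terms of \eqref{eq:reduced} are absorbed into the confounding, and \eqref{eq:tau} is unchanged. Unobserved variables that act linearly, including mediators, are therefore allowed.
\end{rem}

\subsection{Source Directions and the Splitting Criterion}\label{sec:sources}
The moment generating function $M_{\bm W}(\bm z)=\E\exp(\bm z^\top\bm W)$ of a sub-Gaussian vector is entire on $\C^N$. Transposition never involves complex conjugation.

\begin{defi}[Source direction]
A nonzero vector $\bm c\in\R^N$ is a \emph{source direction} of $\bm W$ if, for some $\zeta\in\C$, the function $M_{\bm W}$ vanishes on the hyperplane $\{\bm z\in\C^N:\bm c^\top\bm z=\zeta\}$. The vector $\bm W$ is \emph{source-free} if it has no source direction with two or more nonzero coordinates.
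\end{defi}

The typical source direction comes from an independent summand $\bm c\eta$, where $\eta$ is a non-Gaussian scalar. Such a summand is a confounder that acts exactly linearly. Many other kinds of confounding are source-free.

\begin{prop}\label{prop:free}
A sub-Gaussian vector $\bm U$ is source-free in each of the following cases.
\begin{itemize}
\item[(i)] $\bm U$ is Gaussian or has independent coordinates.
\item[(ii)] $\bm U$ takes finitely many values, at least three, and no two of the segments joining them are parallel.
\item[(iii)] $\bm U$ is bounded, and for every $\bm c\neq\bm0$ there is $\bm\ell\perp\bm c$ such that $\bm x\mapsto\bm\ell^\top\bm x$ has a unique maximizer on the support of $\bm U$.
\item[(iv)] $\bm U$ is a finite sum of independent source-free vectors.
\end{itemize}
Moreover, among the distributions on a fixed compact convex body in $\R^N$, with the weak topology, those that are not source-free form a meager set.
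\end{prop}

Case (ii) covers latent classes in general position. Case (iii) covers supports with a strictly convex hull, and also the confounding $(H,H^2)$ of the Introduction. The last statement is the sense in which we call source-free confounding generic.

Next, let $\beta_{ij\mid Z}$ be the coefficient of $X_j$ in the population regression of $X_i$ on $\bm X_S$ and a constant, and let $\epsilon_{i\mid S}$ be the residual.

\begin{defi}[Splitting criterion]\label{def:split}
The set $Z$ satisfies the \emph{splitting criterion} relative to $(X_j,X_i)$ if there is a decomposition $\R^O=E_1\oplus E_2$ such that
\begin{itemize}
\item[(i)] the components of $\bm X_O$ in $E_1$ and in $E_2$ are independent, and
\item[(ii)] $\bm e_j+\beta_{ij\mid Z}\,\bm e_i\in E_1$ and $\bm e_i\in E_2$.
\end{itemize}
\end{defi}

This criterion involves only the distribution of $\bm X_O$. Passing to the linear forms that annihilate $E_2$ and $E_1$ gives a version in terms of residuals. It requires a possibly empty vector $\bm W$ of linear combinations of the controls such that the residuals of $\bm X_S$ on $\bm W$ are independent of $(\bm W,\epsilon_{i\mid S})$. For empty $\bm W$, this is the familiar requirement that the residual be independent of the regressors.

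\section{Causation and Regression}\label{sec:main}

\subsection{Problem Formulation}
We observe the distribution of $\bm X$, or a sample from it, and know only that Assumption~\ref{ass} holds. The controls $Z$ are arbitrary. They may include mediators, colliders, and descendants of the outcome. The aim is to determine the bias
\[
\gamma_{ij\mid Z}=\beta_{ij\mid Z}-\tau_{ij\mid do(Z)},
\]
and in particular whether it is zero.

\subsection{Main Result}

\begin{thm}[Identification without a graph]\label{thm:id}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] If $\bm A'$ is compatible with $\bm X$, then every column of $(\bm I-\bm A')^{-1}$ is a source direction of $\bm X$. At most countably many matrices are compatible with $\bm X$.
\item[(ii)] If $\bm U$ is source-free, then $\bm A$ is the only compatible matrix. Hence the directed edges, all controlled total effects, and all biases $\gamma_{ij\mid Z}$ are determined by the distribution of $\bm X$.
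\item[(iii)] More generally, let $\bm U=\bm\Gamma\bm\eta+\bm U_0$, where $\eta_1,\dots,\eta_q,\bm U_0$ are sub-Gaussian and independent of each other and of $\bm\xi$, no $\eta_l$ is Gaussian, and $\bm U_0$ is source-free. Then an acyclic matrix $\bm A'$ is compatible if and only if each column of $(\bm I-\bm A')^{-1}$ is a multiple of a column of $(\bm T,\ \bm T\bm\Gamma)$.
\end{itemize}
\end{thm}

In (ii), the competing models are not required to have source-free confounding. In (iii), the identified set does not depend on $\bm U_0$. Thus source-free confounding of any strength can be added to a model with linear confounders without making any effect less identifiable.

The formula of the Introduction also extends. Let $\zeta$ be a zero of $M_{\xi_k}$ that is a simple zero of $M_{X_k}$. By \eqref{eq:reduced}, the gradient of $M_{\bm X}$ at $\zeta\bm e_k$ is a nonzero multiple of $\bm t_k$, so
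\[
\bm t_k=\frac{\E[\bm Xe^{\zeta X_k}]}{\E[X_ke^{\zeta X_k}]}.
\]

\begin{rem}
The recovery of the columns up to order and scale does not use acyclicity. If feedback is allowed, with $\bm I-\bm A$ invertible, and $\bm U$ is source-free, then $\bm I-\bm A$ is determined up to permutation and rescaling of its rows. This is the same ambiguity as in cyclic models without confounding \citep{Lacerda2008}.
\end{rem}

\subsection{Certifying a Single Coefficient}
If some confounders act linearly, or if only the variables of one regression are recorded, the confounding need not be source-free. The following theorem does not require it.

\begin{thm}[Splitting adjustment]\label{thm:split}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] If $Z$ satisfies the splitting criterion relative to $(X_j,X_i)$, then $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$.
\item[(ii)] If the model has diagram $G$ and $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$ throughout $\Theta_G$, then $Z$ satisfies the splitting criterion.
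\item[(iii)] For each $G$ there is a Lebesgue null subset of $\Theta_G$ with the following property. In every model with diagram $G$ whose parameter lies outside this subset, $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$ if and only if $Z$ satisfies the splitting criterion.
\end{itemize}
\end{thm}

By Theorem~3.1 of \citet{Shimokawa2025}, the identity in (ii) holds whenever $Z$ satisfies the selective-door criterion in $G$. Hence every coefficient that this criterion justifies from the true diagram can also be justified from the distribution of $\bm X_O$, without the diagram.

Part (i) has no exceptional parameter values. The simpler requirement that $\epsilon_{i\mid S}$ be independent of the residual of $X_j$ on $\bm X_Z$ lacks this property when controls may follow the treatment. To see this, take independent, bounded variables $H_1,H_2,\xi_1,\xi_2,\xi_3$ with mean zero and variance one, and let
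\[
X=H_1+\xi_1,\qquad Z=X-2H_1+H_2+\xi_2,\qquad Y=2H_1-2H_2+\xi_3 .
\]
The residual of $X$ on $Z$ is $X$ itself. The residual of $Y$ on $(X,Z)$ is $Y-X+Z=\xi_2+\xi_3-H_2$. These are independent, yet the coefficient of $X$ is $1$ and its effect is $0$.

\subsection{Inference from a Finite Sample}
For $\sigma,R>0$, let $\mathcal M(\sigma,R)$ be the class of models satisfying Assumption~\ref{ass} in which
\[
\E\exp(|\bm X|^2/\sigma^2)\le2
\]
and each $M_{\xi_k}$ has a zero of modulus at most $R$. Every model belongs to some such class. The bound $R$ is a margin of non-Gaussianity. By Lemma~\ref{lem:zero}, one can be obtained from a lower bound on any higher cumulant of the private noises.

Let $\widehat M$ be the empirical moment generating function of $n$ independent copies of $\bm X$. For $\alpha\in(0,1)$, put
\[
\varepsilon_n=\Bigl(\frac{2\cdot16^N\exp(16\sigma^2R^2)}{n\alpha}\Bigr)^{1/2}.
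\]
Let $\mathcal C_n$ be the set of acyclic matrices $\bm A'$ such that each column $\bm t_k'$ of $(\bm I-\bm A')^{-1}$ has norm at most $4\sigma R$ and admits $\zeta_k\in\C$, $|\zeta_k|\le R$, with
\begin{equation}\label{eq:ci}
|\widehat M(\bm z)|\le\varepsilon_n\quad\text{whenever }\ \bm t_k'^\top\bm z=\zeta_k\ \text{ and }\ |\bm z|\le3R .
\end{equation}

\begin{thm}[Uniformly valid confidence sets]\label{thm:ci}
Put $L=1+29\sigma^2R^2$. The following hold for every model in $\mathcal M(\sigma,R)$ and every $n$.
\begin{itemize}
\item[(i)] $\bm A\in\mathcal C_n$ with probability at least $1-\alpha$.
\item[(ii)] The values taken by any given controlled total effect on $\mathcal C_n$ are covered by at most $K$ intervals whose total length has expectation at most $Cn^{-1/(2L)}$. The constants $K$ and $C$ depend only on $N,\sigma,R,\alpha$. For a total effect, $K\le L^2$.
\item[(iii)] Suppose that $\bm U$ is source-free. Let $m$ be the largest multiplicity with which a factor $\bm t_k^\top\bm z-\zeta$, $|\zeta|\le R$, divides $M_{\bm X}$. With probability at least $1-\alpha$, the set $\mathcal C_n$ contains $\bm A$ and has diameter at most $C'\varepsilon_n^{1/m}$. The constant $C'$ depends on the model and on $\sigma,R$, but not on $n$ or $\alpha$.
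\end{itemize}
\end{thm}

Parts (i) and (ii) involve no genericity. By Remark~\ref{rem:marg}, they can be applied to $\bm X_O$ alone, and then the constants do not depend on the number of other variables.

In (iii), $m=1$ if the zeros of the $M_{\xi_k}$ of modulus at most $R$ are simple and $\bm U$ has no source direction at all. The rate is then $n^{-1/2}$. This rate cannot hold uniformly.

\begin{thm}[Lower bound]\label{thm:lower}
Let $N=2$, $\sigma R\ge10$, $\alpha\le1/2$, and $L'=\lfloor\sigma^2R^2/24\rfloor-2$. There is $c>0$ such that, for all $n$, every confidence set for the total effect of $X_1$ on $X_2$ with coverage at least $1-\alpha$ throughout $\mathcal M(\sigma,R)$ has expected Lebesgue measure at least $cn^{-1/(2L')}$ in some model of that class.
\end{thm}

The optimal exponent is therefore of order $(\sigma R)^{-2}$. The question in Section~\ref{sec:intro} can now be answered from a sample.

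\begin{cor}\label{cor:test}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] There is a rule, based on a sample of $\bm X_O$, that decides correctly with probability tending to one whether $Z$ satisfies the splitting criterion.
\item[(ii)] If $\bm U$ is source-free and valid bounds $\sigma,R$ are given, there is a rule, based on a sample of $\bm X$, that decides correctly with probability tending to one whether $\beta_{ij\mid Z}=\tau_{ij\mid do(Z)}$.
\end{itemize}
\end{cor}

\subsection{Necessity of the Assumptions}
Without private noise, any $\bm A$ can generate any distribution, by taking $\bm U=(\bm I-\bm A)\bm X$. The two distributional assumptions cannot be dropped either.

\begin{prop}\label{prop:sharp}
Let $\bm A$ be any acyclic matrix.
\begin{itemize}
\item[(i)] There is a model with matrix $\bm A$ that satisfies Assumption~\ref{ass} except for (iii), and in which $\bm X$ is standard normal.
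\item[(ii)] There is a model with matrix $\bm A$ that satisfies Assumption~\ref{ass} except for (iv), and in which $\bm X$ has independent standard logistic coordinates. In this model $\bm\xi$ is bounded and $\bm U$ has exponential tails.
\end{itemize}
\end{prop}

In both cases the data say nothing about $\bm A$. The splitting criterion then holds with a zero coefficient, whatever the effect is.

\section{Discussion}\label{sec:disc}

\subsection{Relationship to Identification in Non-Gaussian Models}
When $\bm U_0=\bm0$, Theorem~\ref{thm:id}(iii) is the known description of the identified set under linear confounding \citep{Hoyer2008,Salehkaleybar2020,Tramontano2024a}; see also \citet{Lewbel2024} for two equations. That theory rests on the uniqueness of linear mixtures of independent variables \citep{Kagan1973,Eriksson2004}. It needs no tail condition, but it does not cover a remainder with arbitrary non-Gaussian dependence. Under sub-Gaussian tails, our theorem shows that a source-free remainder changes nothing.

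\citet{Tramontano2024b} characterize generic identifiability for a known graph when confounded errors may have any joint distribution. The effect in Figure~\ref{fig:bow} is not identifiable in that model. Ours is a submodel, and the difference is due to the additive private noise and the light tails.

The idea of recognizing the factors of a convolution from the zeros of its transform comes from image restoration. \citet{Cannon1976} read the direction of a motion blur from parallel lines of spectral zeros, and \citet{Lane1987} separated factors through their complex zero sets. In our setting, each private noise blurs the distribution along a vector of total effects. Light tails and analyticity are also the basis of the deconvolution theorem of \citet{Gassiat2022}, in which the independent noises lie along known coordinate blocks.

\subsection{Relationship to Tests and Confidence Sets for Causal Effects}
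\citet{Entner2012} test the independence of two regression residuals. They assume linear confounders and that the controls precede the treatment, which precedes the outcome. \citet{Schultheiss2024} compare least squares with a higher-order estimator, one coefficient at a time, in order to detect confounding. Theorem~\ref{thm:split} needs no ordering, allows nonlinear confounding and post-treatment controls, and is sound at every parameter value. The decomposition in Definition~\ref{def:split} is of the kind studied in multidimensional independent component analysis \citep{Cardoso1998}.

\citet{Robins2003} showed that faithfulness alone does not permit uniformly consistent causal inference when the order is unknown or confounders may be present. \citet{Zhao2026} studies how long honest intervals must be after causal discovery. Theorem~\ref{thm:ci} obtains uniformly shrinking confidence sets by replacing faithfulness with a margin of non-Gaussianity and by allowing several intervals. Several are needed, because linear confounders can make several values of an effect compatible with the same distribution.

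\section{Conclusion}\label{sec:conc}
In acyclic linear SEMs with private non-Gaussian noise and sub-Gaussian variables, the observed distribution reveals much of what a causal diagram is normally needed for. It determines the bias of every regression under generic confounding, and it narrows the bias to a countable set under any confounding. For almost all parameters, it also shows whether a given coefficient is causal.

The constants in our confidence sets are large, and we have not addressed their computation. Practical estimators remain to be developed. It is also open whether similar results hold when the observed variables affect one another nonlinearly.

\section{Appendix}

\subsection{Zeros of Moment Generating Functions}
Lemmas~\ref{lem:zero} and~\ref{lem:small} are versions of classical facts \citep{Linnik1977,Levin1996}. We prove them in the form that we need.

\begin{lem}\label{lem:zero}
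If a scalar $\xi$ is sub-Gaussian and not Gaussian, then $M_\xi$ has a complex zero. More precisely, suppose that $\E e^{t(\xi-\E\xi)}\le e^{vt^2/2}$ for all real $t$ and that the cumulant $\kappa_p$ is nonzero for some $p\ge3$. Then there is a zero of modulus at most $(p!\,v/|\kappa_p|)^{1/(p-2)}$.
\end{lem}
\begin{proof}
Centering does not change the zeros, so assume $\E\xi=0$. If $M_\xi$ has no zero in $|z|<r$, then $g=\log M_\xi$ is holomorphic there, $g(0)=0$, and $\operatorname{Re}g\le vr^2/2$. Carath\'eodory's inequality for Taylor coefficients gives $|\kappa_p|/p!\le vr^{2-p}$. This proves the bound. Every sub-Gaussian variable admits such a $v$, and it is Gaussian if $\kappa_p=0$ for all $p\ge3$.
\end{proof}

\begin{lem}\label{lem:dir}
Let $\bm W$ and $\bm W'$ be independent sub-Gaussian vectors in $\R^N$.
\begin{itemize}
\item[(i)] The source directions of $\bm W+\bm W'$ are those of $\bm W$ together with those of $\bm W'$.
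\item[(ii)] For invertible $\bm B$, the vector $\bm c$ is a source direction of $\bm W$ if and only if $\bm B\bm c$ is one of $\bm B\bm W$.
\item[(iii)] If $\bm W$ takes values in a subspace $E$, then its source directions lie in $E$.
\item[(iv)] If $\bm W=\bm d\eta$ with $\bm d\ne\bm0$ and $\eta$ a non-Gaussian scalar, then its source directions are the nonzero multiples of $\bm d$.
\end{itemize}
\end{lem}
\begin{proof}
(i) We have $M_{\bm W+\bm W'}=M_{\bm W}M_{\bm W'}$. A hyperplane is a copy of $\C^{N-1}$, so a product of entire functions vanishes identically on it only if one of the factors does.

(ii) This follows from $M_{\bm B\bm W}(\bm z)=M_{\bm W}(\bm B^\top\bm z)$.

(iii) If $\bm c\notin E$, choose a real $\bm w\perp E$ with $\bm c^\top\bm w\ne0$. The function $M_{\bm W}$ is invariant under translation by $\C\bm w$. If it vanished on a hyperplane with normal $\bm c$, it would vanish everywhere, contrary to $M_{\bm W}(\bm0)=1$.

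(iv) We have $M_{\bm W}(\bm z)=M_\eta(\bm d^\top\bm z)$. Apply Lemma~\ref{lem:zero} and (iii).
\end{proof}

\begin{lem}\label{lem:small}
Let $f$ be entire, with $f(0)=1$ and $|f|\le e^B$ on $|w|\le4r$. Let $L\ge B/\log2$ and $0<\varepsilon<e^{-2B}$. Then $f$ has at most $L$ zeros in $|w|<2r$. Every $w$ with $|w|\le r$ and $|f(w)|\le\varepsilon$ lies within $3r(e^{2B}\varepsilon)^{1/L}$ of one of them.
\end{lem}
\begin{proof}
Let $a_1,\dots,a_p$ be these zeros, with multiplicity. Jensen's formula gives $p\le L$. Write
\[
f(w)=g(w)\prod_{l=1}^p\frac{2r(w-a_l)}{4r^2-\bar a_lw}.
\]
On $|w|<2r$, the function $g$ has no zero and satisfies $|g|\le e^B$. Also $|g(0)|\ge1$. Harnack's inequality for $B-\log|g|$ gives $|g|\ge e^{-2B}$ on $|w|\le r$. There, each factor of the product has modulus at least $|w-a_l|/(3r)$. Thus $|f(w)|\le\varepsilon$ forces $p\ge1$ and $\varepsilon\ge e^{-2B}(d/3r)^L$, where $d=\min_l|w-a_l|\le3r$.
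\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
A Gaussian moment generating function has no zeros. The rest of (i), and (iv), follow from Lemma~\ref{lem:dir}.

For (ii) and (iii), suppose that $M_{\bm U}$ vanishes on $\{\bm c^\top\bm z=\zeta\}$ with $|\bm c|=1$. Let $\bm P$ be the orthogonal projection onto $\bm c^\perp$. Take $\bm z=\zeta\bm c+\mi\bm s$ with real $\bm s\perp\bm c$. Uniqueness of Fourier transforms gives
\begin{equation}\label{eq:cond}
\E\bigl[e^{\zeta\bm c^\top\bm U}\bm1_F\bigr]=0\quad\text{for every event $F$ determined by $\bm P\bm U$.}
\end{equation}
In case (ii), some value $\bm x$ is alone on its line parallel to $\bm c$. Then $F=\{\bm U=\bm x\}$ contradicts \eqref{eq:cond}. In case (iii), let $\bm x$ be the unique maximizer and take $F=\{\bm\ell^\top\bm U>\bm\ell^\top\bm x-\delta\}$. This event has positive probability and is determined by $\bm P\bm U$. By compactness, $\bm U$ is uniformly close to $\bm x$ on $F$ when $\delta$ is small. Then $e^{\zeta\bm c^\top(\bm U-\bm x)}$ has positive real part on $F$, again contradicting \eqref{eq:cond}. In both cases $\bm U$ has no source direction at all.

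Finally, on a compact set, weak convergence implies locally uniform convergence of moment generating functions. Hence, for each integer $p$, the distributions with a zero hyperplane satisfying $|\bm c|=1$ and $|\zeta|\le p$ form a closed set. This set is nowhere dense, because the distributions in (ii) are dense and lie outside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
(i) Apply Lemma~\ref{lem:dir}(i) and (iv) to the representation \eqref{eq:reduced} of the model with matrix $\bm A'$. It shows that each column $\bm t_k'$ is a source direction of $\bm X$.

Let $\{\bm t_k'^\top\bm z=\zeta\}$ be a corresponding hyperplane. Then $\zeta\ne0$, since $M_{\bm X}(\bm0)=1$. Fix $l\ne k$, put $t=T'_{lk}$, and choose $\delta\in\{1,2\}$ with $1+\delta t\ne0$. Since $T'_{kk}=1$, the number $\zeta$ is a zero of $w\mapsto M_{\bm X}(w\bm e_k)$, and $\zeta'=\zeta/(1+\delta t)$ is a zero of $w\mapsto M_{\bm X}(w(\bm e_k+\delta\bm e_l))$. Each of these functions has countably many zeros. So $t=(\zeta/\zeta'-1)/\delta$ lies in a countable set determined by the distribution of $\bm X$.

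(iii) By \eqref{eq:reduced} and Lemma~\ref{lem:dir}, the source directions of $\bm X$ are the nonzero multiples of the columns of $(\bm T,\bm T\bm\Gamma)$, together with the images under $\bm T$ of the source directions of $\bm U_0$. These images are multiples of columns of $\bm T$. Necessity now follows from (i).

Conversely, suppose that each column $\bm t_k'$ of $\bm T'=(\bm I-\bm A')^{-1}$ is a multiple of a column of $(\bm T,\bm T\bm\Gamma)$. The latter columns are distinct, because $\bm T'$ is invertible. Rescale the corresponding variables among $\bm\xi,\bm\eta$ to obtain $\bm\xi'$ with $\bm X=\bm T'\bm\xi'+\bm W$, where $\bm W$ collects all other terms. The model $(\bm A',\bm\xi',\bm T'^{-1}\bm W)$ satisfies Assumption~\ref{ass}.

(ii) Take $q=0$ above. If $\bm A'$ is acyclic and the columns of $\bm T'$ are source directions of $\bm X$, then $\bm t_k'=s_k\bm t_{\pi(k)}$ for a permutation $\pi$ and scalars $s_k$. From $T'_{kk}=1$ we get $T_{k\pi(k)}\ne0$ for all $k$. Thus $\pi(k)$ equals or precedes $k$ in a causal order for $\bm A$, which forces $\pi$ to be the identity. Then $s_k=1$ and $\bm T'=\bm T$.
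\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
In this proof, $\bm t_k$ denotes the restriction of the $k$th column of $\bm T$ to $O$. We abbreviate $\beta=\beta_{ij\mid Z}$ and $\tau=\tau_{ij\mid do(Z)}$.

(i) For $s\in S$, the vector $\bm t_s$ is a source direction of $\bm X_O$ by \eqref{eq:reduced}. By Lemma~\ref{lem:dir}(i) and (iii), it lies in $E_1$ or in $E_2$. Since $\bm T_{SS}$ is invertible, the vectors $\bm t_s$, $s\in S$, together with $\bm e_i$ form a basis of $\R^O$. Each member of this basis lies in $E_1$ or $E_2$, so $E_1$ is spanned by the members that it contains. These do not include $\bm e_i$. Hence
\[
\bm e_j+\beta\bm e_i=\sum_{s\in S}w_s\bm t_s
\]
for some $\bm w$. The coordinates in $S$ give $\bm w=\bm T_{SS}^{-1}\bm e_j$. The coordinate $i$ then gives $\beta=\tau$, by \eqref{eq:tau}.

(ii) Keep $\bm A$ fixed at its true value and let $\bm\Omega$ vary. Put $\bm a=\bm e_j+\tau\bm e_i$ and $\bm b=\bm e_i$, and let $\bm\Sigma$ be the covariance matrix of $\bm X_O$ implied by $(\bm A,\bm\Omega)$. Since $\beta=-(\bm\Sigma^{-1})_{ij}/(\bm\Sigma^{-1})_{ii}$, the hypothesis says that
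\begin{equation}\label{eq:ab}
\bm a^\top\bm\Sigma^{-1}\bm b=0
\end{equation}
for every admissible $\bm\Omega$.

Take $\bm\Omega$ to be a positive combination of the matrices $\bm e_k\bm e_k^\top$ and, for $k\leftrightarrow l$, the matrices $(\bm e_k+\bm e_l)(\bm e_k+\bm e_l)^\top$. Use coordinates in the basis $\{\bm t_k:k\in O\}$ of $\R^O$, which leaves \eqref{eq:ab} unchanged. Then
\[
\bm\Sigma=\bm D+\sum_{\bm c}\mu_{\bm c}\,\bm c\bm c^\top,\qquad \bm D=\operatorname{diag}(\lambda_k:k\in O).
\]
Here $\bm c$ runs over the list consisting of $\bm t_k$ for $k\notin O$ and $\bm t_k+\bm t_l$ for $k\leftrightarrow l$. The weights $\lambda_k$ and $\mu_{\bm c}$ are arbitrary positive numbers.

Link two elements of $O$ if some $\bm c$ is nonzero at both. We claim that no connected component meets the supports of both $\bm a$ and $\bm b$. Otherwise, choose a shortest chain $k_0,\dots,k_r$ with $a_{k_0}\ne0$ and $b_{k_r}\ne0$, in which $k_{p-1}$ and $k_p$ are linked by $\bm c^p$. By minimality, the restrictions of $\bm a$, $\bm b$, and $\bm c^p$ to the chain have supports $\{k_0\}$, $\{k_r\}$, and $\{k_{p-1},k_p\}$, respectively. Expand $\bm\Sigma^{-1}$ in a Neumann series around $\bm D$. In $\bm a^\top\bm\Sigma^{-1}\bm b$, the coefficient of $\mu_{\bm c^1}\cdots\mu_{\bm c^r}/(\lambda_{k_0}\cdots\lambda_{k_r})$ is the single term
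\[
(-1)^ra_{k_0}b_{k_r}\prod_{p=1}^rc^p_{k_{p-1}}c^p_{k_p}\ne0 .
\]
This contradicts \eqref{eq:ab} and proves the claim.

Let $E_1$ be spanned by the basis vectors in the components that meet the support of $\bm a$, and let $E_2$ be spanned by the others. Then $\bm a\in E_1$ and $\bm b\in E_2$, which is condition (ii) of Definition~\ref{def:split} because $\beta=\tau$.

Every $\bm t_k$ is supported in one component, so it lies in $E_1$ or $E_2$. Let $I$ and $J$ index the nonzero $\bm t_k$ in $E_1$ and in $E_2$, respectively. A bidirected edge between $k\in I$ and $l\in J$ is impossible, since $\bm t_k+\bm t_l$ would link two different components. Hence $\bm u_I$ and $\bm u_J$ are independent. The components of $\bm X_O$ in $E_1$ and $E_2$ are $\sum_{k\in I}\bm t_ku_k$ and $\sum_{k\in J}\bm t_ku_k$, so condition (i) holds as well.

(iii) The difference $\beta-\tau$ is a rational function on $\Theta_G$. If it vanishes identically, both statements hold, by (ii). Otherwise its zero set is null. Outside that set $\beta\ne\tau$, and the criterion fails by (i).
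\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Write $M=M_{\bm X}$ and $b=4\sigma R$. The inequality $|\bm z||\bm X|\le|\bm X|^2/\sigma^2+\sigma^2|\bm z|^2/4$ gives
\begin{equation}\label{eq:growth}
|M(\bm z)|\le2\exp(\sigma^2|\bm z|^2/4).
\end{equation}
By the Schwarz lemma on lines through the origin, $|M(\bm z)-1|\le(1+2e^{1/4})\sigma|\bm z|$ for $|\bm z|\le1/\sigma$. Therefore
\begin{equation}\label{eq:nozero}
M(\bm z)\ne0\quad\text{for }|\bm z|\le1/(4\sigma).
\end{equation}

Put $\Delta_n=\sup_{|\bm z|\le3R}|\widehat M(\bm z)-M(\bm z)|$. The function $|\widehat M-M|^2$ is subharmonic on $\C^N=\R^{2N}$. Averaging over balls of radius $R$ shows that $\Delta_n^2$ is at most $16^N$ times the average of this function over $|\bm z|\le4R$. At each point of that ball, its expectation is at most $M(2\operatorname{Re}\bm z)/n\le2\exp(16\sigma^2R^2)/n$. Hence
\begin{equation}\label{eq:delta}
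\E\Delta_n^2\le\alpha\varepsilon_n^2 .
\end{equation}

(i) Let $\zeta_k$ be a zero of $M_{\xi_k}$ with $|\zeta_k|\le R$. Then $M$ vanishes on $\{\bm t_k^\top\bm z=\zeta_k\}$. This hyperplane contains $\zeta_k\bm t_k/|\bm t_k|^2$, so \eqref{eq:nozero} gives $1\le|\bm t_k|\le b$. Thus $\bm A\in\mathcal C_n$ whenever $\Delta_n\le\varepsilon_n$. By \eqref{eq:delta}, this event has probability at least $1-\alpha$.

(ii) Put $\varepsilon=\varepsilon_n+\Delta_n$. For $\bm A'\in\mathcal C_n$, we have $|M|\le\varepsilon$ at the points in \eqref{eq:ci}. Fix $l\ne k$, and put $\delta=1/(2b)$ and $\bm v=\bm e_k+\delta\bm e_l$, so that $|\bm v|^2\le5/4$. By \eqref{eq:growth}, Lemma~\ref{lem:small} applies to
\[
f(w)=M(w\bm e_k)\quad\text{and}\quad\tilde f(w)=M(w\bm v),
\]
with $r=2R$, $B=\log2+20\sigma^2R^2$, and the stated $L$.

Suppose first that $\varepsilon<e^{-2B}$, and put $d=6R(e^{2B}\varepsilon)^{1/L}$. Let $t=T'_{lk}$ and $\zeta'=\zeta_k/(1+\delta t)$. Then $1/2\le1+\delta t\le3/2$ and $|\zeta'|\le2R$. Both $\zeta_k\bm e_k$ and $\zeta'\bm v$ are among the points in \eqref{eq:ci}. Hence $\zeta_k$ is within $d$ of one of at most $L$ zeros $a$ of $f$, and $\zeta'$ is within $d$ of one of at most $L$ zeros $\tilde a$ of $\tilde f$. These two lists of zeros do not depend on $\bm A'$. It follows that $|a-(1+\delta t)\tilde a|\le5d/2$. By \eqref{eq:nozero}, $|\tilde a|\ge1/(5\sigma)$, so
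\[
\Bigl|t-\frac{a/\tilde a-1}{\delta}\Bigr|\le25\,\sigma b\,d .
\]
Thus the values of $T'_{lk}$ on $\mathcal C_n$ are covered by at most $L^2$ intervals of length $C_1\varepsilon^{1/L}$, where $C_1$ depends only on $\sigma$ and $R$. If $\varepsilon\ge e^{-2B}$, the same holds after enlarging $C_1$, because $|t|\le b$.

By \eqref{eq:tau}, a controlled total effect is a polynomial in these bounded entries. Its values are therefore covered by at most $L^{2N^2}$ intervals of length $C_2\varepsilon^{1/L}$, with $C_2$ depending only on $N,\sigma,R$. Finally, $\E\varepsilon^{1/L}\le(2\varepsilon_n)^{1/L}$ by \eqref{eq:delta} and Jensen's inequality.

(iii) The number $m$ is finite, since each $\zeta$ in its definition is a zero of $w\mapsto M(w\bm e_k)$ in a fixed disc. Call $(\bm T',\bm\zeta')$ \emph{$\varepsilon$-feasible} if it satisfies the conditions defining $\mathcal C_n$, with $M$ and $\varepsilon$ in place of $\widehat M$ and $\varepsilon_n$. On the event $\Delta_n\le\varepsilon_n$, every member of $\mathcal C_n$ gives a $2\varepsilon_n$-feasible pair. Also, $\bm A'$ is a polynomial in the bounded matrix $\bm T'$. It therefore suffices to show that $\|\bm T'-\bm T\|/\varepsilon^{1/m}$ is bounded over all $\varepsilon>0$ and all $\varepsilon$-feasible pairs.

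Suppose that this ratio tends to infinity along a sequence. Then $\varepsilon\to0$. The feasible pairs lie in a compact set, so we may assume that they converge to $(\bm T^*,\bm\zeta^*)$, where $\bm T^*$ comes from an acyclic matrix. Let $\bm z$ satisfy $\bm t_k^{*\top}\bm z=\zeta_k^*$ and $|\bm z|<3R$. The points $\bm z+(\zeta_k'-\bm t_k'^\top\bm z)\bm e_k$ lie on the approximating hyperplanes and converge to $\bm z$, so $M(\bm z)=0$. Such points $\bm z$ form a nonempty open subset of the limiting hyperplane, so $M$ vanishes on all of it. In particular $\zeta_k^*\ne0$. The proof of Theorem~\ref{thm:id}(ii) now gives $\bm T^*=\bm T$.

Fix $k$ and write $M(\bm z)=(\bm t_k^\top\bm z-\zeta_k^*)^pF(\bm z)$, where $1\le p\le m$ and $F$ is entire and does not vanish identically on the hyperplane. The holomorphic function $\bm v\mapsto F(\zeta_k^*\bm v/\bm t_k^\top\bm v)$ is not identically zero near $\bm e_k$, so its real zeros there are nowhere dense. Choose a real basis $\bm v_1,\dots,\bm v_N$ close to $\bm e_k$ on which it is nonzero.

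Far along the sequence, the points $\bm z_l=\zeta_k'\bm v_l/\bm t_k'^\top\bm v_l$ have norm at most $3R$, and $|F(\bm z_l)|$ is bounded away from zero. They satisfy $\bm t_k'^\top\bm z_l=\zeta_k'$, so $|M(\bm z_l)|\le\varepsilon$. Hence $\bm t_k^\top\bm z_l-\zeta_k^*=O(\varepsilon^{1/m})$ for every $l$, which means that
\[
\zeta_k'\bm t_k-\zeta_k^*\bm t_k'=O(\varepsilon^{1/m}).
\]
The $k$th coordinate gives $\zeta_k'-\zeta_k^*=O(\varepsilon^{1/m})$, and therefore $\bm t_k'-\bm t_k=O(\varepsilon^{1/m})$. This holds for every $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use moment matching, as in lower bounds for mixtures \citep{Wu2020}. Write $p=L'\ge2$. Multiplying $\bm X$ by a constant changes neither $\bm A$ nor $\sigma R$, so assume $R=2$. Then $\sigma^2\ge6(p+2)$.

Let $\eta_0,\dots,\eta_p$ be independent uniform signs, and let $g$ be an independent standard normal variable. For $0<h\le1/p$ and $\theta\in[0,p\pi]$, put
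\[
c_l=\cos\frac{\theta+2\pi l}{p},\qquad V=\sum_{l=1}^pc_l\eta_l,\qquad X_1=\sum_{l=1}^p\eta_l,\qquad X_2=hV+\eta_0+g .
\]
This is model~\eqref{eq:sem} with $\xi_1=\eta_p$, $\xi_2=\eta_0+g$, and effect $a_{21}=h\cos(\theta/p)$. The effect ranges over $[-h,h]$ as $\theta$ varies. Both private noises have a zero at $\mi\pi/2$.

Each coordinate satisfies $\E e^{tX_k}\le e^{(p+2)t^2/2}$. Hence $\E\exp(2X_k^2/\sigma^2)\le(1-4(p+2)/\sigma^2)^{-1/2}\le2$. By the Cauchy--Schwarz inequality, all these models belong to $\mathcal M(\sigma,2)$.

The power sums $\sum_lc_l^k$ with $k<p$ do not depend on $\theta$. Neither, then, does any symmetric polynomial in the $c_l$ of degree less than $p$. Expanding
\[
\E e^{sX_1+tV}=\prod_{l=1}^p\cosh(s+tc_l)
\]
in $t$ shows that $\E[V^k\mid X_1]$ does not depend on $\theta$ for $k<p$. The distribution of $X_1$ does not depend on $\theta$ either.

Let $f_\theta$ be the conditional density of $hV+g$ given $X_1$, and let $\varphi$ be the standard normal density. Since $|hV|\le1$, Taylor's theorem gives
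\[
|f_\theta(y)-f_0(y)|\le Ch^p(1+|y|)^pe^{|y|}\varphi(y),\qquad f_0(y)\ge e^{-|y|-1/2}\varphi(y),
\]
where $C$ depends only on $p$. The $\chi^2$ divergence of the distribution of $\bm X$ under $\theta$ from that under $\theta=0$ is therefore $O(h^{2p})$, uniformly in $\theta$. Adding the independent variable $\eta_0$ can only decrease it.

Take $h=c_0n^{-1/(2p)}$ with $c_0$ small. The total variation distance between the corresponding samples is then at most $1/4$. Under $\theta=0$, a valid confidence set thus contains each point of $[-h,h]$ with probability at least $1-\alpha-1/4\ge1/4$. By Fubini's theorem, its expected measure is at least $h/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
(i) Let $\bm\Sigma=\Var(\bm X_O)$, and let $\phi$ be the characteristic function of $\bm\Sigma^{-1/2}(\bm X_O-\E\bm X_O)$. Put $\bm a=\bm\Sigma^{-1/2}(\bm e_j+\beta_{ij\mid Z}\bm e_i)$ and $\bm b=\bm\Sigma^{-1/2}\bm e_i$. Define
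\[
D=\min_{\bm P}\Bigl\{\sup_{|\bm s|\le1}\bigl|\phi(\bm s)-\phi(\bm P\bm s)\phi(\bm s-\bm P\bm s)\bigr|+|\bm a-\bm P\bm a|+|\bm P\bm b|\Bigr\},
\]
where $\bm P$ ranges over the compact set of orthogonal projections of $\R^O$. After whitening, complementary subspaces that carry independent components are orthogonal. Since $\phi$ is analytic, $D=0$ if and only if the splitting criterion holds.

The sample mean and covariance converge at rate $n^{-1/2}$. By the argument for \eqref{eq:delta}, so does $\widehat M$, uniformly on compact sets. The plug-in estimate therefore satisfies $\widehat D-D=O_P(n^{-1/2})$. Accept the criterion when $\widehat D\le n^{-1/4}$.

(ii) For $n\ge3$, take $\alpha=1/\log n$ and choose any member of $\mathcal C_n$. By Theorem~\ref{thm:ci}(iii), with probability tending to one this set is nonempty and the resulting estimate $\hat\tau$ has error $O((\log n/n)^{1/(2m)})$. Let $\hat\beta$ be the least squares estimate. Declare the coefficient causal when $|\hat\beta-\hat\tau|\le1/\log n$.
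\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) For small $\delta>0$, take independent vectors $\bm\xi\sim N(\bm0,\delta\bm I)$ and $\bm W\sim N(\bm0,\bm I-\delta\bm T\bm T^\top)$, and put $\bm U=\bm T^{-1}\bm W$.

(ii) Let $f$ be the product of $N$ standard logistic densities. It satisfies $f(\bm x-\bm h)\le e^{\|\bm h\|_1}f(\bm x)$. Let the $\xi_k$ be independent Bernoulli variables with mean $p$, and put $r=p/(1-p)$. Define
\[
g(\bm x)=(1-p)^{-N}\sum_{\bm m\in\{0,1,\dots\}^N}(-r)^{m_1+\dots+m_N}f(\bm x-\bm T\bm m).
\]
For small $p$, the terms with $\bm m\ne\bm0$ have total modulus at most
\[
f(\bm x)\Bigl\{\prod_{k=1}^N\bigl(1-re^{\|\bm t_k\|_1}\bigr)^{-1}-1\Bigr\}<f(\bm x).
\]
Hence $g$ is positive and is bounded by a multiple of $f$. Summing the geometric series shows that $g$ integrates to one and that its convolution with the distribution of $\bm T\bm\xi$ is $f$. Take $\bm W$ with density $g$, independent of $\bm\xi$, and put $\bm U=\bm T^{-1}\bm W$.
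\end{proof}

\end{document}
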